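# Optimal estimation of extreme quantiles on critical layers without a copula model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be the distribution function of a $d$-dimensional risk vector $\mathbf X$, and let $T_i$ be its $i$-th component conditioned on the critical layer $\{F=\alpha\}$, with $\alpha$ fixed. We estimate the $(1-p_n)$-quantile of $T_i$, for $p_n\le 1/n$, from $n$ independent observations and with no model for the copula. We assume that, on the layers near $\alpha$, the component has Pareto-type tails with a common index and second-order exponent $\tau$, and that these tails are $\beta$-Hölder in the level. An exponent $\kappa\in[0,1]$ measures the Wasserstein regularity of the laws on the layers; $\kappa=0$ imposes nothing. For $d\ge3$, the minimax rate for the logarithm of the quantile is

$$n^{-\beta/(2\beta+1+\max\{\beta/\tau,\;1-\kappa,\;1-2\beta\})}+n^{-\tau/(2\tau+1)}\log(1/p_n).$$

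If $F(\mathbf X)$ were observed, the maximum would reduce to $\beta/\tau$. This determines the price of conditioning on a latent layer. The upper bound is attained by an explicit estimator, uniformly over all $d\ge2$. An undersmoothed version is asymptotically normal.

**Keywords:** Critical layers, multivariate return levels, extreme quantile, Kendall distribution, minimax rate.

## 1 Introduction

**Critical layers and multivariate return levels.** Let $\mathbf X=(X_1,\dots,X_d)$ have distribution function $F$ and margins $F_1,\dots,F_d$. Following Salvadori et al. (2011), multivariate events of equal severity are grouped into the critical layers $\partial L(\alpha)=\{\mathbf x:F(\mathbf x)=\alpha\}$. The layer of an observation is given by the Multivariate Probability Integral Transformation (MPIT) $Z=F(\mathbf X)$, whose law is the Kendall distribution. Put

$$T_i=[X_i\mid Z=\alpha],\qquad x_p^i=\inf\{x:\mathbb P(T_i>x)\le p\}.$$

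The quantile $x_p^i$ is the multivariate return level of Di Bernardino et al. (2015).

**Conditioning on an unobserved variable.** Di Bernardino and Palacios-Rodríguez (2016) single out two obstacles to estimating $x^i_{p_n}$: the probability $p_n$ is beyond the range of the sample, and $Z$ is latent. They avoid the second by assuming an Archimedean copula. The tail index of $T_i$ is then $\gamma_i/\rho$, where $\gamma_i$ is the index of $X_i$ and $\rho$ is a function of the tail dependence coefficient. This formula fails for Student distributions (Section 4). Without a copula model one has to estimate $Z$, and the question is how much accuracy is lost.

To our knowledge this question has not been answered. De Haan and Huang (1995) and Torres et al. (2016) estimate extreme layers as sets. Barbe et al. (1996) and Di Bernardino and Prieur (2014) treat quantities integrated over a range of levels, which need no smoothing. Kernel methods for conditional extremes use an observed covariate (Daouia et al. (2011), Einmahl et al. (2016)). Smoothing on an estimated covariate is studied by Stute (1984) for univariate ranks and by Mammen et al. (2012) in general. These two papers give limit theorems and expansions, but no lower bounds.

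**Proposal of this paper.** We fix $\alpha$ and assume Pareto-type tails with a common index on the nearby layers. The exponents $\tau$, $\beta$ and $\kappa$ are defined in Assumptions 2.1–2.3.

- *i)* We construct an estimator of $x^i_{p_n}$ whose error bound does not depend on $d$, and prove a studentized Central Limit Theorem for it. For $\kappa=0$, the assumptions concern only the pair $(X_i,Z)$.
- *ii)* For $d\ge3$ and $p_n\le1/n$, we find the minimax rates with $Z$ latent and with $Z$ observed. For polynomially small $p_n$, they agree if and only if $\beta/\tau\ge\max\{1-\kappa,1-2\beta\}$. In particular, the latent variable costs nothing in rate when $\tau\le\beta$.
- *iii)* For $d\ge3$ and $\kappa=0$, non-extreme quantities always pay a price. A $\beta$-Hölder Kendall density has minimax rate $n^{-\beta/(2\beta+2)}$, which is the usual rate for a *bivariate* density.

A loss occurs although each value of $Z$ can be estimated to within $n^{-1/2}$. The reason is that the error of the empirical distribution function differs between parts of a layer. If probability moves from one part to another as the level rises, this difference creates a false overlap or gap between levels. Our lower bound shows that no estimator can correct it.

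**Organization of the paper.** Section 2 gives the assumptions and the estimator. Section 3 contains the main results. Section 4 checks the assumptions on Archimedean and Student models. Proofs are in the Supporting Information.

## 2 Proposed estimator for the multivariate return level

### 2.1 Tail behaviour and regularity of the layers

Without loss of generality take $i=1$, and write $Y=X_1$ and $x_p=x_p^1$. Fix $\alpha\in(0,1)$ and $0<\delta\le\min(\alpha,1-\alpha)/6$, and let $I=[\alpha-\delta,\alpha+\delta]$. Suppose that $Z$ has a density $g$ on $I$. For a version $(P_t)_{t\in I}$ of the law of $\mathbf X$ given $Z=t$, put

$$g_x(t)=g(t)P_t(Y>x),\qquad P_{t,x}=P_t(\,\cdot\mid Y>x),$$

so that $g_{-\infty}=g$. Fix $\beta,\tau>0$, $\kappa\in[0,1]$ and $M\ge2$, and let $\mathcal U=\{-\infty\}\cup[M,\infty)$.

**Assumption 2.1** (Tails). *We have $g(\alpha)\in[1/M,M]$, and there are $\gamma\in[1/M,M]$ and $c:I\to[1/M,M]$ such that*
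$$|x^{1/\gamma}g_x(t)-c(t)|\le Mx^{-\tau/\gamma},\qquad t\in I,\ x\ge M.$$

Let $\|\cdot\|_\beta$ be the Hölder norm on $I$. It is the sum of the supremum norms of the derivatives of orders $0,\dots,q=\lceil\beta\rceil-1$ and of the $(\beta-q)$-Hölder constant of the last one.

**Assumption 2.2** (Smoothness in the level). *For all $x\in\mathcal U$, $g_x>0$ on $I$ and $\|g_x\|_\beta\le Mg_x(\alpha)$.*

Since $g_x$ is continuous, $F$ determines $x_p$ for all small $p$. To compare laws on different layers, define

$$\varrho(\mathbf x,\mathbf x')=\mathbb E\,\big|\mathbf 1\{\mathbf X\le\mathbf x\}-\mathbf 1\{\mathbf X\le\mathbf x'\}\big|,\qquad W(Q,Q')=\inf_\Gamma\int\varrho\,d\Gamma,$$

where $\Gamma$ ranges over the couplings of $Q$ and $Q'$. We have $\varrho\le\sum_j|F_j(x_j)-F_j(x_j')|$, so $W$ is at most the usual Wasserstein distance on the copula scale. If $\mathbf x\le\mathbf x'$, then $\varrho=F(\mathbf x')-F(\mathbf x)$.

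**Assumption 2.3** (Motion of the layers). *For all $x\in\mathcal U$ and $t\in I$, $W(P_{t,x},P_{\alpha,x})\le M|t-\alpha|^\kappa$.*

As $\varrho\le1$, this assumption is void for $\kappa=0$. We denote by $\mathcal F_d$ the class of $d$-variate distributions that satisfy Assumptions 2.1–2.3.

### 2.2 Estimator using smoothing and extrapolation

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. from $F$, with first coordinates $Y_j$, and let $Z_j=F(\mathbf X_j)$. We use the pseudo-observations of Genest and Rivest (1993),

$$\widehat Z_j=\frac1{n-1}\sum_{l\ne j}\mathbf 1\{\mathbf X_l\le\mathbf X_j\}.$$

Let $w$ be a Lipschitz kernel supported on $[-1,1]$, with $\int w=1$ and $\int v^jw(v)\,dv=0$ for integers $1\le j<\beta$. Put $w_h(t)=h^{-1}w((t-\alpha)/h)$ and

$$\widehat g_x=\frac1n\sum_{j=1}^n\mathbf 1\{Y_j>x\}\,w_h(\widehat Z_j),\qquad \widehat g=\widehat g_{-\infty}.$$

Let $J=[\alpha-\delta/2,\alpha+\delta/2]$, and let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered values of those $Y_j$ with $\widehat Z_j\in J$. With $k_1=\lceil n^{2\tau/(2\tau+1)}\rceil$ and an intermediate sequence $k$, define

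$$\widehat\gamma=\log_2\frac{Y_{(k_1)}}{Y_{(2k_1)}},\qquad \widehat x_p=Y_{(k)}\left(\frac{\widehat g_{Y_{(k)}}}{p\,\widehat g}\right)^{\widehat\gamma}.\tag{1}$$

We set $\widehat x_p=1$ if (1) does not define a positive number. The extrapolation is that of Weissman (1978). The combination of a pooled index with a local scale follows Einmahl et al. (2016).

Let $\widetilde g_x$ be $\widehat g_x$ computed from the true $Z_j$. The next result compares the two. Put

$$\eta_n=\sqrt{\frac{\log n}{n-1}},\qquad \mathcal E_n=\Big\{\max_j|\widehat Z_j-Z_j|\le\eta_n\Big\},\qquad \lambda_n=\frac{h^{\kappa/2}}{h\sqrt n}.$$

Hoeffding's inequality, applied conditionally on each $\mathbf X_j$, gives $\mathbb P(\mathcal E_n^c)\le2/n$.

**Proposition 2.1** (Effect of estimating the MPIT). *Suppose that Assumptions 2.2 and 2.3 hold, $n^{-1/2}\le h\le\delta/2$ and $\eta_n\le\delta/2$. For $u\in\mathcal U$ and $s=g_u(\alpha)$,*
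$$\mathbb E\big[|\widehat g_u-\widetilde g_u|\,\mathbf 1_{\mathcal E_n}\big]\le Cs\left(h^\beta+\lambda_n+(n^2h^3s)^{-1/2}\right),$$
*where $C$ does not depend on $d$, $F$, $u$, $h$ or $n$.*

## 3 Minimax rates and asymptotic normality

Define

$$D=2\beta+1+\max\Big\{\frac\beta\tau,\,1-\kappa,\,1-2\beta\Big\},\qquad D_0=2\beta+1+\frac\beta\tau,$$

$$r_n=n^{-\beta/D}+n^{-\tau/(2\tau+1)}\log(1/p_n).$$

**Theorem 3.1** (Minimax rate). *Let $0<p_n\le1/n$.*

*i) With $h=n^{-1/D}$ and $k=\lceil h^{-2\beta-1}\rceil$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{d\ge2}\ \sup_{F\in\mathcal F_d}\mathbb P\big(|\log(\widehat x_{p_n}/x_{p_n})|>Ar_n\big)=0.$$

*ii) Let $d\ge3$ and $M\ge M_0(\alpha,\delta,\beta,\tau,\kappa)$. There is $a>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check x}\ \sup_{F\in\mathcal F_d}\mathbb P\big(|\log(\check x/x_{p_n})|>ar_n\big)>0,$$
*where the infimum is over all positive estimators.*

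*iii) If the pairs $(\mathbf X_j,Z_j)$ are observed, then i) and ii) hold with $D_0$ in place of $D$, and with $Z_j$ in place of $\widehat Z_j$ in (1).*

**Remark 3.1.** Since $\beta/D_0<\tau/(2\tau+1)$, the second term of $r_n$ is negligible when $\log(1/p_n)=O(\log n)$. The two rates then coincide exactly when $D=D_0$. The least favourable laws have continuous margins, and those responsible for the term $1-\kappa$ can be taken absolutely continuous.

**Corollary 3.1** (Non-extreme quantities). *Let $d\ge3$, $M\ge M_0$ and fix $x\ge M$. In the sense of Theorem 3.1, with absolute error as the loss, the minimax rate over $\mathcal F_d$ for each of $g(\alpha)$ and $P_\alpha(Y>x)$ is*
$$n^{-\beta/\max\{2\beta+2-\kappa,\,2\}}.$$

With $Z$ observed, kernel estimators attain $n^{-\beta/(2\beta+1)}$ for these quantities. The latent variable therefore has a cost whenever $\kappa<1$.

**Theorem 3.2** (Asymptotic normality). *Suppose that $nh^2\to\infty$, $kh\to\infty$, $0<p_n\le k/n$ and*
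$$\sqrt{kh}\,\Big(h^\beta+(k/n)^\tau+\lambda_n+n^{-\tau/(2\tau+1)}\log(1/p_n)\Big)\to0.\tag{2}$$
*Then, uniformly over $d\ge2$ and $F\in\mathcal F_d$,*
$$\frac{\sqrt{nh\,\widehat g_{Y_{(k)}}}}{\widehat\gamma\,\|w\|_{L^2}}\ \log\frac{\widehat x_{p_n}}{x_{p_n}}\ \xrightarrow{d}\ N(0,1).$$

**Remark 3.2.** Let $p_n\le1/n$ with $\log(1/p_n)=O(\log n)$, and let $b_n\to\infty$ with $b_n\le\log n$. The conditions hold for $h=b_nn^{-1/D}$ and $k=\lceil h^{-2\beta-1}/b_n\rceil$. The resulting confidence intervals have relative length of order $b_n^{\beta+1/2}r_n$. This exceeds the minimax rate by a factor that may grow arbitrarily slowly.

## 4 Archimedean and non-Archimedean models: an illustration

**Proposition 4.1.** *The following distributions belong to $\mathcal F_d$ with $\kappa=1$, for every $\beta>0$ and all sufficiently large $M$.*

*i) Continuous margins and an Archimedean copula with a strict generator $\phi\in C^\infty(0,1)$, provided that $g>0$ on $I$ and, for some $c_0,\gamma>0$ and $\tau\in(0,1]$,*
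$$\phi(F_1(x))=c_0x^{-1/\gamma}\big(1+O(x^{-\tau/\gamma})\big),\qquad x\to\infty.$$

*ii) The Student distribution with $\nu>0$ degrees of freedom and any nonsingular correlation matrix. Here $\gamma=1/(\nu+1)$, and one may take $\tau=\min(1,\nu)/(2\nu+2)$.*

**Comparison with the Archimedean formula.** Item *i)* covers the three models simulated by Di Bernardino and Palacios-Rodríguez (2016). For a Student vector, their formula would give the index $1/(\nu\rho)$, where $\rho=\log2/\log(2-\lambda_U)$ and $\lambda_U$ is the tail dependence coefficient. This number is strictly monotone in the correlation, whereas the true index $1/(\nu+1)$ does not depend on it. Except at one value of the correlation, the Archimedean extrapolation is off by a power of $p_n$.

**The bivariate case.** Let $d=2$ and $x_2\le x_2'$. Then $F(\mathbf x\wedge\mathbf x')\ge F(\mathbf x)-|F_1(x_1)-F_1(x_1')|$, and so

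$$\varrho(\mathbf x,\mathbf x')=F(\mathbf x)+F(\mathbf x')-2F(\mathbf x\wedge\mathbf x')\le|F(\mathbf x)-F(\mathbf x')|+2|F_1(x_1)-F_1(x_1')|.$$

Thus, in dimension two, regularity of the law of one coordinate on the layers controls the motion of the whole layer. This fails for $d\ge3$. In Case 2 of the lower bound, the layers move rapidly although $Y$ and $Z$ are independent on $\{Z\in I\}$.

**Conclusions.** Under Assumptions 2.1–2.3, extreme return levels on a critical layer can be estimated without a copula model and with error bounds free of the dimension. The results have four limits. The level $\alpha$ is fixed. The tail index is common to the nearby layers. The tuning uses $\beta$, $\tau$ and $\kappa$. The lower bounds concern the whole class $\mathcal F_d$ with $d\ge3$, and do not exclude faster rates inside a correctly specified copula model.

# Supporting Information

## 1 Proofs

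Except in the proof of Proposition 4.1, constants $C$ depend only on $\alpha,\delta,\beta,\tau,\kappa,M$ and $w$, and order symbols are uniform in $d$ and $F\in\mathcal F_d$. Lemmas S.1–S.3 are proved under "Auxiliary results" below.

For $u\in\mathcal U$, $s=g_u(\alpha)$ and $h\le\delta$, Assumption 2.2 and Taylor's formula give

$$|\mathbb E\widetilde g_u-s|\le Csh^\beta,\qquad \operatorname{Var}\widetilde g_u\le\frac{Cs}{nh}.\tag{3}$$

### Proof of Proposition 2.1

Let $B=\{\mathbf x:x_1>u,\ F(\mathbf x)\in I\}$. The law of $\mathbf X$ restricted to $B$ is

$$\mu=\int_Ig_u(t)P_{t,u}\,dt,\qquad\text{with } g_u\le Ms.$$

Let $G_j$ be the empirical distribution function of the sample without $\mathbf X_j$, and put $\Delta_j=G_j-F$ and $e(t)=\exp(-|t-\alpha|/h)$. Since $(n-1)h^2\ge1/2$, Hoeffding's inequality gives $\mathbb P(|\Delta_j(\mathbf x)|\ge zh)\le2\exp(-z^2)$. Hence, for all $\mathbf x$ and $t$,

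$$\mathbb P\big(|t+\Delta_j(\mathbf x)-\alpha|\le2h\big)\le Ce(t)^2.\tag{4}$$

We also have

$$\mathbb E\Delta_j(\mathbf x)^4\le Cn^{-2},\qquad \mathbb E\big(\Delta_j(\mathbf x)-\Delta_j(\mathbf x')\big)^2\le\frac{\varrho(\mathbf x,\mathbf x')}{n-1}.\tag{5}$$

Put $K_j=w_h\circ G_j-w_h\circ F$ and $\zeta_j=\mathbf 1_B(\mathbf X_j)K_j(\mathbf X_j)-\int K_j\,d\mu$. On $\mathcal E_n$, only observations with $Z_j\in I$ contribute to $\widehat g_u$. On this event,

$$\widehat g_u-\widetilde g_u=\frac1n\sum_j\zeta_j+\frac1n\sum_j\int K_j\,d\mu.\tag{6}$$

*Step 1: the first sum.* The function $w_h$ has Lipschitz constant $Ch^{-2}$. For $F(\mathbf x)=t$, (4) shows that $K_j(\mathbf x)\ne0$ with probability at most $Ce(t)^2$. By (5) and Cauchy–Schwarz, $\mathbb EK_j(\mathbf x)^2\le Ch^{-4}n^{-1}e(t)$. Since $\int e(t)\,dt=2h$,

$$\mathbb E\zeta_j^2\le\int\mathbb EK_j^2\,d\mu\le\frac{Cs}{nh^3}.$$

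For the covariances we use a leave-one-out argument of the type in Rogers and Wagner (1978). For $l\ne j$, let $\zeta_j^{(l)}$ be $\zeta_j$ with $\mathbf X_l$ replaced by an independent copy. Both $\zeta_j$ and $\zeta_j^{(l)}$ integrate to zero in $\mathbf X_j$, and $\zeta_l^{(j)}$ does not depend on $\mathbf X_j$. The same holds with $j$ and $l$ exchanged. Therefore

$$\mathbb E\zeta_j\zeta_l=\mathbb E(\zeta_j-\zeta_j^{(l)})(\zeta_l-\zeta_l^{(j)}).$$

The replacement changes $G_j$ by at most $1/(n-1)\le h$. It thus changes $K_j(\mathbf x)$ by at most $C/(nh^2)$, and only if $|G_j(\mathbf x)-\alpha|\le2h$. By (4), $\mathbb E(\zeta_j-\zeta_j^{(l)})^2\le Cs/(n^2h^3)$. It follows that

$$\mathbb E\Big(\frac1n\sum_j\zeta_j\Big)^2\le\frac{Cs}{n^2h^3}.$$

*Step 2: moving each layer onto the layer $\alpha$.* Fix $j$, write $\Delta=\Delta_j$, and define

$$S=\int_Ig_u(t)\int w_h(t+\Delta(\mathbf x))\,P_{t,u}(d\mathbf x)\,dt.$$

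Then $\int K_j\,d\mu=S-\mathbb E\widetilde g_u$. Let $S'$ be defined like $S$, with $P_{\alpha,u}$ in place of $P_{t,u}$. By (4), (5) and Cauchy–Schwarz,

$$\mathbb E\big|w_h(t+\Delta(\mathbf x))-w_h(t+\Delta(\mathbf x'))\big|\le Ch^{-2}\sqrt{\varrho(\mathbf x,\mathbf x')/n}\;e(t).$$

For each $t$, integrate this bound against a coupling of $P_{t,u}$ and $P_{\alpha,u}$, apply Jensen's inequality, and take the infimum over couplings. Assumption 2.3 yields

$$\mathbb E|S-S'|\le\frac{Cs}{h^2\sqrt n}\int|t-\alpha|^{\kappa/2}e(t)\,dt\le Cs\lambda_n.$$

*Step 3: a common shift.* For all real $z$,

$$\Big|\int_Ig_u(t)w_h(t+z)\,dt-s\Big|\le Cs\big(h^\beta+|z|^{\beta\wedge1}\big).$$

Indeed, if $|z|\le\delta/2$ the integral equals $g_u(\alpha-z)+O(sh^\beta)$, and otherwise the left side is at most $Cs$. Take $z=\Delta(\mathbf x)$ and integrate against $P_{\alpha,u}$. Since $h\ge n^{-1/2}$,

$$\mathbb E|S'-s|\le Cs\big(h^\beta+n^{-(\beta\wedge1)/2}\big)\le Cs(h^\beta+\lambda_n).$$

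Together with (3) and (6), the three steps prove the result. $\square$

### Proof of the upper bounds in Theorem 3.1 and Corollary 3.1

With the tuning in *i)*, we have $h\ge n^{-1/2}$ because $D\ge2$. Moreover,

$$(kh)^{-1/2}\le h^\beta,\qquad (k/n)^\tau\le Ch^{\tau(D-2\beta-1)}\le Ch^\beta,\qquad\lambda_n=h^{(D+\kappa-2)/2}\le h^\beta.$$

Lemma S.2 and (3) give $\log(\widehat x_{p_n}/x_{p_n})=O_{\mathbb P}(r_n)$. The upper bound in *iii)* follows in the same way from the last assertion of that lemma.

For the corollary, take $h=n^{-1/\max\{2\beta+2-\kappa,2\}}$. Then $(nh)^{-1/2}\le\lambda_n\le h^\beta$. Since $g_u(\alpha)\le M$, Proposition 2.1 and (3) give $\widehat g_u-g_u(\alpha)=O_{\mathbb P}(h^\beta)$ for $u\in\{-\infty,x\}$. Thus $\widehat g$ and $\widehat g_x/\widehat g$ attain the stated rate. $\square$

### Proof of Theorem 3.2

It suffices to argue along an arbitrary sequence of dimensions and distributions. Condition (2) implies $h\to0$, $k/n\to0$ and $\lambda_n\to0$, so Lemma S.2 applies. With $u$ and $s$ as in that lemma, $nhs\asymp kh\to\infty$ and $\sqrt{nhs}\,R_n\to0$.

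The variables $\mathbf 1\{Y_j>u\}w_h(Z_j)$ have variance $sh^{-1}\|w\|_{L^2}^2(1+o(1))$. They are bounded by $C/h=o(\sqrt{ns/h})$. Lindeberg's theorem, (3) and (2) give

$$\sqrt{nhs}\,(\widetilde g_u/s-1)\xrightarrow{d}N(0,\|w\|_{L^2}^2).$$

Lemma S.2 and Slutsky's theorem complete the proof. $\square$

### Proof of the lower bounds in Theorem 3.1 and Corollary 3.1

Repeating the third coordinate changes neither $Z$ nor $\varrho$, so we may take $d=3$. Constants in this proof do not depend on $M$, and $n$ is large.

*A trivariate family.* Let $\Theta=[\alpha-2\delta,\alpha+2\delta]$. Choose $0<m_0\le\delta$ and $0\le\epsilon\le m_0$, and put $m=m_0+\epsilon$. The distribution has three background components, in each of which $S$ is uniform on the given range.

| Component | Point | Range of $S$ | Mass |
|---|---|---|---|
| ruler | $(-S,S,-S)$ | $(0,\alpha+2\delta)$ | $\alpha+2\delta$ |
| offset | $(-S,S,2-S)$ | $(-1,0)$ | $m$ |
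| reserve | $(-S,S,-S)$ | $(1,2)$ | $1-\alpha-3\delta-m\ge\delta$ |

The remaining mass $\delta$ consists of test points. They are generated by a pair $(Y,V)$ with density $b(y,v)/(4y^2)$ on $(1,\infty)\times\Theta$, where $b\ge0$ is such that the total mass is $\delta$. The choice $b\equiv1$ is admissible. Given $(Y,V)$, the test point is

$$\begin{cases}(Y,\ V-m_0,\ 3+1/Y)&\text{with probability }\pi(Y,V)\quad\text{(type A)},\\ (Y,\ V,\ 1+1/Y)&\text{otherwise}\quad\text{(type B)}.\end{cases}$$

We require that

$$v-m_0<v'\quad\text{whenever }\pi(y,v)>0\text{ and }\pi(y',v')<1.\tag{7}$$

We now compute $Z$, the mass dominated by a point. Background points lie in the plane $x_1=-x_2$ and have $x_1<1$, so they have $Z=0$.

A test point dominates no test mass. Within one type, the third coordinate is a decreasing function of the first. Between types, A has the smaller second coordinate by (7), and the larger third coordinate.

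A point of type A dominates the whole offset and ruler mass $V-m_0$. A point of type B dominates only ruler mass $V$. Hence

$$Z=V+\epsilon\ \text{ for type A},\qquad Z=V\ \text{ for type B}.$$

On $(1,\infty)\times I$, the density of $(Y,Z)$ is therefore

$$\frac1{4y^2}\Big\{b(y,t-\epsilon)\pi(y,t-\epsilon)+b(y,t)\big(1-\pi(y,t)\big)\Big\}.\tag{8}$$

For test points on layers $t$ and $t'$, the same description gives

$$\varrho=|t-t'|\ \text{ if the types agree},\qquad\varrho\le|t-t'|+2m\ \text{ otherwise}.\tag{9}$$

In particular, (7) and Assumption 2.3 hold whenever $\pi\equiv1$.

Raising $\epsilon$ from zero only moves mass from the reserve to the offset. The resulting $\chi^2$-divergence is at most $2\epsilon^2/m_0$. Changing $b$ from $1$ gives the divergence $\iint(b-1)^2/(4y^2)$.

We exhibit four pairs in $\mathcal F_3$ with divergence at most $C/n$. For such a pair, the two error probabilities of any test based on $n$ observations sum to at least $\exp(-C)/2$ (Tsybakov (2009), Theorem 2.2). The distance between the two values of a target is then, up to a constant, a minimax lower bound.

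Fix a smooth function $\psi$ supported on $[-1,1]$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. Write $\psi_h(t)=\psi((t-\alpha)/h)$. Unless stated otherwise, $b\equiv\pi\equiv1$, $m_0=\delta$ and $\epsilon=0$. This base law has $g=1/4$ and $x_p=1/p$.

*Case 1: a local change of the tail.* Let $h=n^{-1/D_0}$ and $y_0=h^{-\beta/\tau}\le n$. Compare the base law with

$$b(y,v)=1+h^\beta\psi_h(v)\mathbf 1\{y>y_0\}.\tag{10}$$

The divergence is at most $Ch^{2\beta+1}/y_0=C/n$. For $x\ge1$,

$$g_x(t)=\frac{1+h^\beta\psi_h(t)\min(1,x/y_0)}{4x},\qquad g=g_1.$$

Assumption 2.2 holds because $\|h^\beta\psi_h\|_\beta\le C$. Assumption 2.1 holds with $\gamma=1$ and $c=(1+h^\beta\psi_h)/4$, because $h^\beta\le x^{-\tau}$ for $x\le y_0$. For $p\le1/n$, we have $px_p=(1+h^\beta)/(1+h^\beta/y_0)$. This gives the bound $n^{-\beta/D_0}$.

*Case 2: a change of type.* Let $H$ be smooth and nonincreasing, with $H=1$ on $(-\infty,-1]$, $H=0$ on $[1,\infty)$ and $H'(0)<0$. Put

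$$h=n^{-1/(2\beta+2-\kappa)},\qquad m_0=6h+\frac{\delta h^\kappa}2,\qquad \pi(y,v)=H\Big(\frac{v-\alpha}h-3\cdot\mathbf 1\{y\le2\}\Big).$$

Type A has $V<\alpha+4h$ and type B has $V>\alpha-h$, so (7) holds. Compare $\epsilon=0$ with $\epsilon=h^{1+\beta}$. The divergence is at most $Ch^{2+2\beta-\kappa}=C/n$.

By (8), for $x\ge2$,

$$g_x(t)=\frac{1+\omega(t)}{4x},\qquad g(t)=\frac{2+\omega(t)+\omega(t-3h)}8,$$

where

$$\omega(t)=H\Big(\frac{t-\epsilon-\alpha}h\Big)-H\Big(\frac{t-\alpha}h\Big).$$

For $\epsilon=0$, we have $\omega=0$. For $\epsilon=h^{1+\beta}$,

$$\omega(t)=-h^\beta\int_0^1H'\Big(\frac{t-\alpha}h-zh^\beta\Big)\,dz.$$

In this case $\omega\ge0$, $\|\omega\|_\beta\le C$, $\omega(\alpha)\asymp h^\beta$ and $\omega(\alpha-3h)=0$. Both laws thus satisfy Assumptions 2.1 and 2.2.

Under either law, the probability of type A under $P_{t,x}$ is Lipschitz in $t$ with constant $C/h$. Couple the types maximally. By (9), and since $m\le Ch^\kappa$,

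$$W(P_{t,x},P_{\alpha,x})\le|t-\alpha|+2m\min\{1,C|t-\alpha|/h\}\le C|t-\alpha|^\kappa.$$

So Assumption 2.3 holds. Finally, $px_p=(1+\omega(\alpha))/(1+\omega(\alpha)/2)$ for $p\le1/2$. Each of $\log x_p$, $g(\alpha)$ and $P_\alpha(Y>x)$, for fixed $x$, differs between the two laws by an amount of order $h^\beta=n^{-\beta/(2\beta+2-\kappa)}$.

*Case 3: a common shift.* Take $b$ as in (10), with $h=n^{-1/2}$ and $y_0=2$. Compare $\epsilon=0$ with $\epsilon=h$. The divergence is at most $2/(\delta n)$. For $x\ge2$,

$$g_x(t)=\frac{1+h^\beta\psi_h(t-\epsilon)}{4x},\qquad g(t)=\frac{2+h^\beta\psi_h(t-\epsilon)}8.$$

Both laws belong to $\mathcal F_3$. Since $\psi(0)=1$ and $\psi(-1)=0$, the same three targets differ by an amount of order $n^{-\beta/2}$.

*Case 4: a change of index.* This case follows the idea of Hall and Welsh (1984). Let $r=n^{-\tau/(2\tau+1)}$ and $y_0=r^{-1/\tau}$. Compare the base law with $b=(1+r)(y/y_0)^{-r}$ for $y>y_0$, and $b=1$ otherwise. The divergence is at most $Cr^2/y_0=C/n$.

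The functions $g_x$ are constant in $t$. Take $1/\gamma=1+r$ and $c=y_0^r/4$, and note that $y_0^r\to1$. The left side in Assumption 2.1 vanishes for $x\ge y_0$. For $1\le x<y_0$, it equals

$$\frac{y_0^r-x^r}4\le Cr\log(y_0/x)\le Cr(y_0/x)^\tau=Cx^{-\tau}\le Cx^{-\tau(1+r)}.$$

For $p\le1/n$, we have $y_0\le p^{-1/(2\tau+1)}$. The two values of $\log x_p$ differ by

$$\frac r{1+r}\log\frac1{py_0}\ \ge\ \frac{\tau}{2\tau+1}\,r\log(1/p).$$

*Conclusion.* Since $D=\max\{D_0,\,2\beta+2-\kappa,\,2\}$, the four cases prove *ii)*. Cases 2 and 3 prove the lower bound in Corollary 3.1. In Cases 1 and 4, $Z$ is the same function of $\mathbf X$ under both laws. Observing it leaves the divergence unchanged, which proves the lower bound in *iii)*. $\square$

*Absolute continuity in Case 2.* Fix $n$ and let $\vartheta>0$ be small. In this paragraph, $O(\cdot)$ may depend on $n$. Subtract independent uniform variables on $(0,\vartheta)$ from the first and third coordinates of the background points. In the test points, replace $1/Y$ by $1/(\exp(Y)/\vartheta+U)$, with $U$ independent and uniform on $(0,1)$. Both laws become absolutely continuous, and their divergence is unchanged. Background points now have $Z\le\vartheta$.

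A test point dominates another only if they have the same type and their first coordinates differ by at most $2\vartheta\exp(-Y)$. Its level therefore increases by a function of $(Y,U,V)$ and the type which, with each of its derivatives in $V$, is $O(\vartheta\exp(-Y))$. Hence $g_x$ changes by $O(\vartheta\exp(-x))$ in $\|\cdot\|_\beta$, for $x\ge1$.

Points with the same type and the same $(Y,U)$ are ordered. The laws of this label under $P_{t,x}$ and $P_{\alpha,x}$ are within $C|t-\alpha|/h$ in total variation. Points with different labels satisfy $\varrho\le|t-\alpha|+2m+O(\vartheta)$. For small $\vartheta$, all the bounds of Case 2 therefore remain valid, as claimed in Remark 3.1.

### Proof of Proposition 4.1

*Item i).* By McNeil and Nešlehová (2009), $(\phi(F_j(X_j)))_{j\le d}=\phi(Z)\mathbf S$, where $\mathbf S$ is uniform on the unit simplex and independent of $Z$. The density $g$ is smooth because $\phi$ is. For large $x$,

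$$g_x(t)=g(t)\Big\{1-\big(1-\phi(F_1(x))/\phi(t)\big)^{d-1}\Big\}.$$

This gives Assumption 2.1 with $c(t)=(d-1)c_0g(t)/\phi(t)$.

We now apply Lemma S.3. For $x=-\infty$, use the label $\mathbf S$. For large $x$, use the label formed by $\xi_1=\phi(F_1(Y))$ and $(S_2,\dots,S_d)/(1-S_1)$. The joint density of this label and $Z$ is proportional to $g(t)\phi(t)^{-1}(1-\xi_1/\phi(t))^{d-2}$. Its logarithmic derivatives in $t$ are bounded for $\xi_1\le\phi(\alpha+\delta)/2$.

*Item ii).* Let $f$ be the Student density, and let $F_0$ and $f_0$ be the marginal distribution function and density. Each partial derivative of $f$ is bounded by a constant times $f$. The formula $F(\mathbf x)=\int_{\mathbf z\le0}f(\mathbf x+\mathbf z)\,d\mathbf z$ shows that all derivatives of $F$ are bounded. We take for $g(t)P_t$ the surface measure on $\partial L(t)$ weighted by $f/|\nabla F|$.

Let $\mathbf v=(1,\dots,1)$ if $x=-\infty$, and $\mathbf v=(0,1,\dots,1)$ if $x$ is large. On $\{x_1>x,\ F\in I\}$, every coordinate is bounded below. By the inequality $1-F\le\sum_j(1-F_0(x_j))$, the smallest coordinate moved by $\mathbf v$ is bounded above. Since $f$ is positive and continuous, $\partial_{\mathbf v}F$ is bounded away from zero on this set.

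Every line parallel to $\mathbf v$ in $\{x_1>x\}$ meets each layer $t\in I$ once. Taking the line as label, the joint density is $f/\partial_{\mathbf v}F$, and $\partial_t=(\partial_{\mathbf v}F)^{-1}\partial_{\mathbf v}$. Lemma S.3 gives Assumptions 2.2 and 2.3.

It remains to find the tail. Write $(x_2,\dots,x_d)=z\mathbf 1+\boldsymbol\xi$, where $z=\min_{j\ge2}x_j$, and put $\Xi_j=\{\boldsymbol\xi\ge0:\xi_j=0\}$. For large $y$, the density of $(Y,Z)$ at $(y,t)$ is

$$\sum_{j=2}^d\int_{\Xi_j}\frac f{\partial_{\mathbf v}F}(y,z\mathbf 1+\boldsymbol\xi)\,d\boldsymbol\xi,\tag{11}$$

where $z$ solves $F=t$ and is bounded. For $d=2$, the integral is a point evaluation.

We have $f(y,z\mathbf 1+\boldsymbol\xi)=f_*(y,\boldsymbol\xi)(1+O(1/y))$, where $f_*$ is positive, continuous away from the origin, and homogeneous of degree $-\nu-d$. Hence $\int_{\Xi_j}f_*(y,\boldsymbol\xi)\,d\boldsymbol\xi=C_jy^{-\nu-2}$ with $0<C_j<\infty$. The region where $\xi_l\le\sqrt y$ for some $l\ne j$ carries a fraction $O(y^{-1/2})$ of this integral.

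Outside that region, $F_0(x_j)-F(\mathbf x)=O(y^{-\nu/2})$. This difference is the integral of $f$ over a fixed set translated by $\mathbf x$, so its derivative along $\mathbf v$ has the same order. It follows that

$$z=F_0^{-1}(t)+O(y^{-\nu/2}),\qquad\partial_{\mathbf v}F=f_0(F_0^{-1}(t))+O(y^{-\nu/2}).$$

Therefore (11) equals

$$\frac{\sum_jC_j}{f_0(F_0^{-1}(t))}\,y^{-\nu-2}\Big(1+O\big(y^{-\min(1,\nu)/2}\big)\Big),$$

uniformly in $t\in I$. Integrating over $y>x$ gives Assumption 2.1. $\square$

## 2 Auxiliary results

### 2.1 Intermediate order statistics

Put $\bar c=\int_Jc(t)\,dt$, $u_k=(n\bar c/k)^\gamma$ and $\varepsilon_k=k^{-1/2}+(k/n)^\tau+\eta_n$.

**Lemma S.1.** *If $k\to\infty$ and $k/n\to0$, then $\log(Y_{(k)}/u_k)=O_{\mathbb P}(\varepsilon_k)$.*

*Proof.* Let $J^+$ and $J^-$ be $J$ enlarged and reduced by $\eta_n$ at each end. Let $N^\pm(x)$ count the indices with $Y_j>x$ and $Z_j\in J^\pm$. On $\mathcal E_n$, the number of indices with $Y_j>x$ and $\widehat Z_j\in J$ lies between $N^-(x)$ and $N^+(x)$.

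These two variables are binomial. By Assumption 2.1, for $|z|\le1$,

$$\mathbb EN^\pm(u_k\exp z)=k\exp(-z/\gamma)\big(1+O((k/n)^\tau+\eta_n)\big).$$

Fix a large $A$ and let $n$ be large. Then $N^+(u_k\exp(A\varepsilon_k))$ has mean at most $k(1-A\varepsilon_k/C)$, and $N^-(u_k\exp(-A\varepsilon_k))$ has mean at least $k(1+A\varepsilon_k/C)$. Both variances are at most $Ck$.

By Chebyshev's inequality, with probability at least $1-C/A^2$ the first count is below $k$ and the second is at least $k$. On $\mathcal E_n$, this implies $|\log(Y_{(k)}/u_k)|\le A\varepsilon_k$. $\square$

### 2.2 Expansion of the estimator

**Lemma S.2.** *Suppose that $h\to0$, $kh\to\infty$, $p_n\le k/n\to0$, $h\ge n^{-1/2}$ and $\lambda_n\to0$. Put $u=u_k$ and $s=g_u(\alpha)$. Then $s\asymp k/n$, $\widehat\gamma-\gamma=o_{\mathbb P}(1)$, $\widehat g_{Y_{(k)}}/s=1+o_{\mathbb P}(1)$, and*

$$\log\frac{\widehat x_{p_n}}{x_{p_n}}=\big(\gamma+o_{\mathbb P}(1)\big)\Big(\frac{\widetilde g_u}s-1\Big)+O_{\mathbb P}(R_n),$$

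*where*

$$R_n=h^\beta+(k/n)^\tau+k^{-1/2}+n^{-\tau/(2\tau+1)}\log(1/p_n)+\lambda_n+(nkh^3)^{-1/2}.$$

*If the true $Z_j$ are used in (1), the last two hypotheses and the last two terms of $R_n$ can be dropped.*

*Proof.* Write $p=p_n$. Since $u_{k_1}/u_{2k_1}=2^\gamma$ and $\eta_n=o(n^{-\tau/(2\tau+1)})$, Lemma S.1 gives

$$\widehat\gamma-\gamma=O_{\mathbb P}\big(n^{-\tau/(2\tau+1)}\big).$$

By Assumption 2.1,

$$s=c(\alpha)u^{-1/\gamma}\big(1+O((k/n)^\tau)\big),\qquad\log x_p=\gamma\log\frac{c(\alpha)}{p\,g(\alpha)}+O(p^\tau).$$

Thus $s\asymp k/n$ and

$$\log\frac{\widehat x_p}{x_p}=\log\frac{Y_{(k)}}u+\widehat\gamma\log\frac{\widehat g_{Y_{(k)}}}s-\widehat\gamma\log\frac{\widehat g}{g(\alpha)}+(\widehat\gamma-\gamma)\log\frac s{p\,g(\alpha)}+O\big((k/n)^\tau\big).\tag{12}$$

The first term is $O_{\mathbb P}(R_n)$ by Lemma S.1. So is the fourth, because $|\log(s/(p\,g(\alpha)))|\le C\log(1/p)$. By Proposition 2.1 and (3), the third is $O_{\mathbb P}(h^\beta+\lambda_n+(nh)^{-1/2})$. The last of these contributions is at most $\lambda_n$.

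For the second term we remove the random threshold. Let $u^\pm=u\exp(\pm A\varepsilon_k)$ with $A\ge1$. On $\mathcal E_n\cap\{u^-\le Y_{(k)}\le u^+\}$,

$$|\widehat g_{Y_{(k)}}-\widehat g_u|\le\frac1n\sum_j\mathbf 1\{u^-<Y_j\le u^+,\ Z_j\in I\}\,|w_h(\widehat Z_j)|.$$

By (4) and Assumption 2.1, for large $n$ the right side has mean at most

$$\frac Ch\int_I\big(g_{u^-}(t)-g_{u^+}(t)\big)e(t)\,dt\le CAs\varepsilon_k.$$

Lemma S.1 and Proposition 2.1 now give

$$\frac{\widehat g_{Y_{(k)}}-\widetilde g_u}s=O_{\mathbb P}\big(\varepsilon_k+h^\beta+\lambda_n+(nkh^3)^{-1/2}\big).$$

This tends to zero in probability, as does $\widetilde g_u/s-1$ by (3). Linearizing the logarithm in (12) proves the expansion.

With the true $Z_j$, Proposition 2.1 is not needed, and (4) is replaced by the support condition on $w_h$. The only remaining contribution is then the fluctuation of $\widetilde g_{-\infty}$ in the third term of (12). In that case the last assertion is to be read with the additional remainder $O_{\mathbb P}((nh)^{-1/2})$. This is of smaller order than $(kh)^{-1/2}$, the bound that (3) gives for the fluctuation of the leading term, so it does not affect Theorem 3.1 *iii)*. $\square$

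## References

- Barbe, P., Genest, C., Ghoudi, K., and Rémillard, B. (1996). On Kendall's process. *Journal of Multivariate Analysis*, 58:197–229.
- Daouia, A., Gardes, L., Girard, S., and Lekina, A. (2011). Kernel estimators of extreme level curves. *TEST*, 20:311–333.
- de Haan, L. and Huang, X. (1995). Large quantile estimation in a multivariate setting. *Journal of Multivariate Analysis*, 53:247–263.
- Di Bernardino, E., Fernández-Ponce, J., Palacios-Rodríguez, F., and Rodríguez-Griñolo, M. (2015). On multivariate extensions of the Conditional Value-at-Risk measure. *Insurance: Mathematics and Economics*, 61:1–16.
- Di Bernardino, E. and Palacios-Rodríguez, F. (2016). Estimation of extreme quantiles conditioning on multivariate critical layers. Preprint hal-01201727v2.
- Di Bernardino, E. and Prieur, C. (2014). Estimation of multivariate Conditional-Tail-Expectation using Kendall's process. *Journal of Nonparametric Statistics*, 26:241–267.
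- Einmahl, J. H. J., de Haan, L., and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society, Series B*, 78:31–51.
- Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *Journal of the American Statistical Association*, 88:1034–1043.
- Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12:1079–1084.
- Mammen, E., Rothe, C., and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *The Annals of Statistics*, 40:1132–1170.
- McNeil, A. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *The Annals of Statistics*, 37:3059–3097.
- Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics*, 6:506–514.
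- Salvadori, G., De Michele, C., and Durante, F. (2011). On the return period and design in a multivariate framework. *Hydrology and Earth System Sciences*, 15:3293–3305.
- Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *The Annals of Statistics*, 12:917–926.
- Torres, R., Di Bernardino, E., Laniado, H., and Lillo, R. E. (2016). On the estimation of extreme directional multivariate quantiles. arXiv:1610.08386.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
- Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73:812–815.
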